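# Minimax Layer Recovery for Multi-Response Error-in-Variables Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse low-rank regression is usually interpreted through its unit rank layers. We determine how accurately these layers can be recovered when the covariates are corrupted, the noise covariance is unknown, and neighboring layers have nearly equal strength. We introduce a polynomial-time method, rotation-corrected sequential sparse learning (ROSS), and prove matching upper and lower bounds in the sample size, dimensions, sparsity, rank, eigengap and measurement error level. The smallest resolvable eigengap has three regimes as the number of responses grows. Under the assumptions of Wu, Zheng, Li and Zhang, their rate $s^{3/2}\sqrt{(\log p)/n}+\sqrt{s/q}$ improves to $\sqrt{s(\log p)/n}$ for every number $q$ of responses.

## 1. Introduction

In association studies with many outcomes, the coefficient matrix is rarely read entry by entry. It is split into unit rank layers, each linking a few predictors to a pattern of responses. When the predictors are noisy or partly missing, one needs to know how reliable each layer is, and when two layers can be told apart.

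Wu, Zheng, Li and Zhang [19] addressed this with COSS, which extracts latent factors from the responses and regresses them on the corrupted covariates by the CoCoLasso [5]. With $n$ observations, $p$ predictors, $q$ responses, layer sparsity $s$ and eigengap $\delta$, their Theorem 3.1 bounds the error of a layer by, at best, a multiple of
$$
s^{3/2}\sqrt{\frac{\log p}{n}}+\frac{\sqrt s}{\delta}\Big(\frac1{\sqrt n}+\frac1{\sqrt q}\Big).\tag{1}
$$
Layerwise bounds for clean covariates appear in [3, 21].

For one response with corrupted covariates, the optimal rate $\sqrt{s(\log p)/n}$ is known [1, 12]; see [15] for recent work on missing covariates. Bounds for a whole low-rank matrix are given in [10]. Neither type of result settles the layer problem, because a standard perturbation argument turns an error $\sqrt{s(\log p)/n}$ into $\delta^{-1}\sqrt{s(\log p)/n}$. Small eigengaps have been studied in matrix denoising and principal component analysis [4, 9], as has the bias caused by non-isotropic noise [11, 20]. Those models have no covariates with which to remove the bias.

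We make three contributions. First, we find the minimax rate. For bounded rank $r\ge2$, $s$ active predictors and measurement errors of constant size, it is
$$
\sqrt{\frac{s\log p}{n}}+\frac1\delta\left[\frac1{\sqrt{nq}}+\min\Big\{\frac1q,\ \frac1{\sqrt n}+\frac{s\log p}{n}\Big\}\right]\tag{2}
$$
in the parameter range of Theorem 3.2. The general result allows growing rank and vanishing measurement error. To our knowledge, neither the upper nor the lower bound for the gap term was known. Second, we attain the rate in polynomial time, using Jacobi rotations driven by sparse regressions. Third, under the assumptions of [19], we remove a factor $s$ from the first term of (1) and remove the second term altogether.

Section 2 describes the model and the method, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Multi-response regression with corrupted covariates

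### 2.1. Model setting

The model of [19] is $Y=XC^*+E$, with a fixed unobserved design $X\in\mathbb R^{n\times p}$, $p\ge2$. We divide $Y$ and $E$ by $\sqrt q$, keep their names, and put $B=C^*/\sqrt q$. Thus
$$
Y=XB+E,\qquad B=\sum_{k=1}^rB_k,\qquad B_k=\sqrt{\lambda_k}\,u_kv_k^\top ,
$$
where the vectors $z_k=Xu_k/\sqrt n$ are orthonormal, and so are the $v_k$. The $u_k$ and $\lambda_k$ are those of [19], and Frobenius errors for $B_k$ equal the normalized errors for $C_k^*$ used there. Each pair $(u_k,v_k)$ is defined up to a common sign. Write
$$
\Sigma=X^\top X/n,\qquad \|x\|_\Sigma=\|Xx\|_2/\sqrt n,\qquad G=B^\top\Sigma B=\sum_k\lambda_kv_kv_k^\top .
$$
For matrices, $\|\cdot\|$ is the operator norm.

We observe $Y$ and $W=X+A$. As in [12], we use the unbiased surrogate $\widehat\Sigma=W^\top W/n-\widehat D$, where $\widehat D=n^{-1}\sum_iD_i$. There are two main cases.

1. *Additive errors.* Each $D_i$ is the known covariance matrix of a row of $A$.
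2. *Multiplicative errors, including missing data.* We observe $x_{ij}m_{ij}$, where the $m_{ij}$ are i.i.d. with known mean $\mu>0$ and variance $\sigma_M^2$. Set $W_{ij}=x_{ij}m_{ij}/\mu$ and $D_i=\sigma_M^2(\sigma_M^2+\mu^2)^{-1}\operatorname{diag}(W_{i1}^2,\dots,W_{ip}^2)$.

### 2.2. Scalable estimation by ROSS

The basic routine is the corrected Lasso of Loh and Wainwright [12, 13], solved to approximate stationarity. Let $K\ge1$ be the constant of Section 3.1 and let $\mathcal B_m=\{b:\|b\|_1\le K\sqrt m\}$. For $y\in\mathbb R^n$, denote by $\mathrm{CL}(y,m,\theta)$ any $b\in\mathcal B_m$ such that
$$
(\widehat\Sigma b-W^\top y/n)^\top(b-b')+\frac{\theta}{\sqrt m}(\|b\|_1-\|b'\|_1)\le\theta^2\quad\text{for all }b'\in\mathcal B_m.\tag{3}
$$

The conditional gradient method finds such a point in polynomial time, although $\widehat\Sigma$ may be indefinite. Indeed, the left side of (3) is maximized at $b'=0$ or at a vertex of $\mathcal B_m$. If (3) fails there, move from $b$ toward $b'$ by the fraction $\alpha=\min\{1,\theta^2/(4K^2m\|\widehat\Sigma\|_{\max})\}$. This lowers $\frac12b^\top\widehat\Sigma b-b^\top W^\top y/n+\theta\|b\|_1/\sqrt m$ by at least $\alpha\theta^2/2$.

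The main task is to separate the layers. Since $\mathbb E\,Y^\top Y/n=G+\Sigma_E$, where $\Sigma_E$ is the noise covariance, the responses confound $G$ with an unknown matrix of size $1/q$. When this matters, we estimate $w^\top Gw$ for unit vectors $w$ by
$$
\widehat Q(w)=2b^\top W^\top Yw/n-b^\top\widehat\Sigma b,\qquad b=\mathrm{CL}(Yw,m,\theta_1).\tag{4}
$$
This is a corrupted-covariate version of debiased explained variance estimation [2, 18]. The function $\widehat Q$ is not a quadratic form, but Jacobi's eigenvalue method [6] can still be run on it.

**Algorithm 1 (ROSS).** The inputs are $Y,W,\widehat D$, integers $s,m$, levels $\phi,\theta_1,\theta_2$, and constants $c_1,C_2$.

1. If $q\phi>c_1$, let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $YY^\top/n$, with eigenvectors $\widehat Z_k$ of length $\sqrt n$. Go to step 3.
2. If $q\phi\le c_1$, start from any orthonormal basis $w_1,\dots,w_q$.
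   - To each pair $i\ne j$ attach the symmetric $2\times2$ matrix with diagonal entries $\widehat Q(w_i),\widehat Q(w_j)$ and off-diagonal entry $\frac12\big[\widehat Q\big(\frac{w_i+w_j}{\sqrt2}\big)-\widehat Q\big(\frac{w_i-w_j}{\sqrt2}\big)\big]$.
   - While some off-diagonal entry exceeds $4C_2\phi$ in absolute value, apply to that pair the rotation that diagonalizes its matrix.
   - Order the basis so that $h_i=\widehat Q(w_i)$ is nonincreasing. Put $\widehat Z_k=Yw_k/\sqrt{h_k}$ when $h_k>0$.
3. Let $\widehat r=\#\{k:h_k\ge1/(2K)\}$. For $k\le\widehat r$, return
$$
\widehat u_k=\mathrm{CL}(\widehat Z_k,s,\theta_2),\qquad \widehat v_k=Y^\top W\widehat u_k/n,\qquad \widehat B_k=\widehat u_k\widehat v_k^\top .
$$

Step 1 is the factor extraction of [19, 21]. On the event used in our proofs, step 2 ends after $O(q/\phi^2)$ rotations, so it may be cut off at that number.

## 3. Theoretical properties

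Put $\ell=\log p$ and $\nu=1/q$. Constants, including those hidden in $\lesssim$, depend only on $K$ unless stated otherwise. The letter $c$ denotes a sufficiently small positive constant.

### 3.1. Technical conditions

Call $S$ an *RE set* if $\|x\|_2^2\le K\|x\|_\Sigma^2$ whenever $\|x_{S^c}\|_1\le3\|x_S\|_1$.

**Condition 1.** The rows $a_i$ of $A$ are independent and centered, and $A$ is independent of $E$. Each $D_i$ is a symmetric matrix determined by row $i$ of $W$, and $\mathbb ED_i=\mathbb Ea_ia_i^\top$. For some $\tau\in[0,1]$ and all unit $x,y$, the variable $a_i^\top x$ has sub-Gaussian norm at most $K\tau$, and $x^\top D_iy$ has subexponential norm at most $K\tau^2$.

**Condition 2.** All $\lambda_k$ lie in $[1/K,K]$, and $\lambda_k-\lambda_{k+1}\ge\delta$ for $k<r$, where $0<\delta\le1$.

**Condition 3.** The rows of $E$ are i.i.d. $N(0,\Sigma_E)$, where $\Sigma_E$ is unknown and $\|\Sigma_E\|\le K\nu$.

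**Condition 4.** The columns of $X$ have length at most $\sqrt n$. Each $u_k$ is supported in an RE set $S_k$, and $s=\max_k|S_k|$.

**Condition 5.** Some RE set of size $\bar s$ contains every $S_k$.

Condition 1 covers both cases of Section 2.1 when the errors are sub-Gaussian. The multiplicative case needs bounded $x_{ij}$, as does the proof in [19]. The assumptions of [19] treat the gap as a constant and imply Conditions 1–4 with $\tau=1$ and $\delta=1/K$, for some $K$. We allow $\delta\to0$ and $r\to\infty$, and Condition 5 is needed only for this extension.

### 3.2. Main results

Fix $t$ with $\log(2r)\le t\le2\ell$, and let $\omega^2=\nu+\tau^2$. Define
$$
\psi=\sqrt{\frac{\nu t}{n}}+\min\left\{\nu,\ \omega^2\Big(\sqrt{\frac tn}+\frac{\bar s\ell}{n}\Big)\right\},\qquad
\rho=\omega\sqrt{\frac{s\ell}{n}}+\frac\psi\delta,\qquad
\rho'=\rho+\sqrt{\frac{1+\tau^2r}{n}} .
$$
For suitable constants $c_1,C_1,C_2,C_3$, run ROSS with
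$$
m=\bar s,\qquad \phi=\sqrt{\frac{\nu t}{n}}+\omega^2\Big(\sqrt{\frac tn}+\frac{\bar s\ell}{n}\Big),\qquad\theta_1=C_1\sqrt\phi,\qquad\theta_2=C_3\rho .
$$

**Proposition 3.1.** *Assume Conditions 1–5, $\bar s\ell\le cn$ and $\psi\log(2r)\le c\delta$. With probability at least $1-e^{-4t}$, we have $\widehat r=r$ and, for a choice of signs and all $k\le r$,*
$$
\widehat Z_k=Xu_k+y_k+y_k',\qquad \|y_k\|_2\lesssim\sqrt n\,\psi/\delta,\qquad\|W^\top y_k'\|_\infty\lesssim\omega\sqrt{n\ell}.
$$

The vector $y_k'$ need not be short. It acts as regression noise, and so $q$ need not diverge.

**Theorem 3.1 (Accuracy of sequential estimation).** *Under the assumptions of Proposition 3.1, with probability at least $1-e^{-4t}$, we have $\widehat r=r$ and, for a choice of signs and all $k\le r$,*
$$
\|\widehat u_k-u_k\|_2+\frac{\|X(\widehat u_k-u_k)\|_2}{\sqrt n}\lesssim\rho,\qquad
\|\widehat B_k-B_k\|_F+\frac{\|X(\widehat B_k-B_k)\|_F}{\sqrt n}\lesssim\rho'.
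$$

These are the four losses of [19, Theorem 3.1]. The next statement covers the hypotheses of that theorem.

**Corollary 3.1.** *Assume Conditions 1–4 with $\delta=1/K$, and $s\ell\le cn$. Run ROSS with $m=\lceil K^2\rceil s$, $\phi=\sqrt{s\ell/n}$, $\theta_1=C_1\phi$ and $\theta_2=C_3\phi$. For every $q\ge1$, with probability at least $1-p^{-8}$, we have $\widehat r=r$ and all four losses are $O(\sqrt{s\ell/n})$.*

For the lower bound, let $K\ge100$ and let $A$ have i.i.d. $N(0,\tau^2)$ entries. Let $\Theta$ consist of all $(X,B,\Sigma_E)$ of rank $r$ that satisfy Conditions 2–5 with $\bar s=s$ and $\nu I\preceq\Sigma_E\preceq2\nu I$.

**Theorem 3.2 (Minimax optimality).** *Fix $0<\gamma<1/2$ and take $t=\log(2r)$. Suppose that*
$$
2\le r\le\min\{q,s/2,\sqrt n\},\qquad r\delta\le\tfrac1{32},\qquad s\le p^\gamma,\qquad s\ell\le cn,\qquad\psi t\le c\delta .
$$
*There is $c'=c'(\gamma)>0$ such that all estimators based on $(W,Y)$ satisfy*
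$$
\sup_\Theta\Pr\Big(\max_k\min_\pm\|\widetilde u_k\pm u_k\|_2\ge c'\rho\Big)\ge\frac14,\qquad
\sup_\Theta\Pr\Big(\max_k\|\widetilde B_k-B_k\|_F\ge c'\rho'\Big)\ge\frac14 .
$$

Hence $\rho$ and $\rho'$ are the minimax rates. For bounded $r$, the quantity $\psi$ is the resolution limit for the eigengap. If also $\tau\asymp1$, we obtain (2). With $q_0=\min\{\sqrt n,n/(s\ell)\}$, there are then three regimes.

| Number of responses | Order of $\psi$ | Layers separated using |
|---|---|---|
| $q\ll q_0$ | $n^{-1/2}+s\ell/n$ | responses and corrupted covariates |
| $q_0\lesssim q\le n$ | $1/q$ | responses |
| $q\ge n$ | $(nq)^{-1/2}$ | responses |

For example, if $q=n$ and $\delta=n^{-1/2}$, the minimax rate is still $\sqrt{s\ell/n}$. Neither (1) nor $\delta^{-1}\sqrt{s\ell/n}$ tends to zero in that case.

## 4. Discussion

The error of a layer splits into a sparse regression term, which does not involve the gap, and a rotation term $\psi/\delta$. Both are unavoidable.

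Some questions remain open. Our lower bounds concern the two estimation losses, Gaussian additive errors and the class $\bar s=s$. We do not claim optimality for the prediction losses or when $s\ll\bar s$. For growing rank, the range $1/\log r\lesssim\psi/\delta\lesssim1$ is not covered. As in [19], the theoretical tuning uses the sparsity and a lower bound on the gap. Data-driven tuning and numerical performance are not studied here.

## Appendix

Put $\epsilon_m=\sqrt{m\ell/n}$ and $N_m(x)=\|x\|_\Sigma+\|x\|_2+\|x\|_1/\sqrt m$. Let $Z=(z_1,\dots,z_r)$, $V=(v_1,\dots,v_r)$, $\Lambda=\operatorname{diag}(\lambda_k)$ and $P_0=I-VV^\top$.

"With high probability" means outside an event of probability $e^{-4t}/100$, which is arranged by enlarging constants. Fewer than 100 such events are intersected. Union bounds over $r^2$ and $pr$ quantities use deviation levels $O(t)$ and $O(\ell)$, respectively.

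We use Bernstein's inequality and two further standard facts.

**(F1)** Let $\Xi$ have independent centered rows whose unit projections have sub-Gaussian norm at most $\sigma$. Let $T,T'$ be subsets of Euclidean unit balls, and put $\mathsf w(T)=\mathbb E\sup_{x\in T}|g^\top x|$ for standard Gaussian $g$. With probability at least $1-2e^{-u}$,
$$
\sup_{x\in T,\,y\in T'}|y^\top\Xi x|\le C\sigma\{\mathsf w(T)+\mathsf w(T')+\sqrt u\}.
$$
This is Chevet's inequality combined with Talagrand's comparison theorem [17, Sections 8.5–8.7].

**(F2)** Suppose $L\ge2$ laws satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le0.03\log L$ for $0\le j<L$. Then every test among them errs with probability at least $1/3$ under one of them. This follows from Fano's inequality for $L\ge3$ and Pinsker's inequality for $L=2$ [16, Chapter 2].

By (F1), with high probability,
$$
\|E\|\lesssim\sqrt\nu(\sqrt n+\sqrt q),\quad\text{and hence}\quad\|Y\|\lesssim\sqrt n,\quad\|Y\|_F\lesssim\sqrt{nr}.\tag{5}
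$$

### Proof of Theorem 3.1

*Part 1: The left vectors.* Condition 4 gives $\|u_k\|_2\le\sqrt K$, so $u_k\in\mathcal B_s$ and $N_s(u_k)\lesssim1$. By Proposition 3.1,
$$
W^\top\widehat Z_k/n-\widehat\Sigma u_k=(W^\top X/n-\widehat\Sigma)u_k+W^\top y_k/n+W^\top y_k'/n .
$$
By Lemma 2, the inner product of the right side with any $x$ is at most $C(\tau\epsilon_s+\psi/\delta+\omega\epsilon_s)N_s(x)$ in absolute value. Here we used the Cauchy–Schwarz inequality for $y_k$ and $\|x\|_1\le\sqrt sN_s(x)$ for $y_k'$. Lemmas 1 and 3(i) now give $N_s(\widehat u_k-u_k)\lesssim\rho$.

*Part 2: The layers.* We have
$$
\widehat v_k-\sqrt{\lambda_k}v_k=Y^\top W(\widehat u_k-u_k)/n+E^\top Xu_k/n+Y^\top Au_k/n .
$$
The first term is $O(\rho)$ by (5) and Lemma 2. By (F1), with high probability the second is $O(\sqrt{\nu(q+\ell)/n})$ for all $k$. Conditionally on $Y$, (F1) bounds the third by
$$
C\tau(\|Y\|_F+\sqrt\ell\,\|Y\|)/n\lesssim\tau\sqrt{(r+\ell)/n}.
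$$
The total is $O(\rho')$, and in particular $\|\widehat v_k\|_2\lesssim1$. Both remaining bounds follow from
$$
\widehat B_k-B_k=(\widehat u_k-u_k)\widehat v_k^\top+u_k(\widehat v_k-\sqrt{\lambda_k}v_k)^\top .\qquad\square
$$

### Proof of Theorem 3.2

We construct priors on $(X,B)$, drawn independently of the errors. Under each prior, with probability at least $0.95$, the parameter belongs to $\Theta$ and a sufficiently accurate estimate identifies the prior. A testing error of $1/3$ then forces an estimation failure probability of at least $1/4$.

In all constructions $\|u_k\|_2\asymp1$. An estimate of $u_k$ or $B_k$ with error $e$ therefore yields an estimate of $\pm u_k/\|u_k\|_2$ with error $O(e)$; for $B_k$, take the leading left singular vector. Except in Step 7, it suffices to study these directions.

Note that $\psi\asymp\psi_1+\psi_2+\psi_3$, where
$$
\psi_1=\sqrt{\nu t/n},\qquad\psi_2=\min\{\nu,\tau^2\sqrt{t/n}\},\qquad\psi_3=\min\{\nu,\omega^2s\ell/n\}.
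$$

*Step 1: The design.* Let $\Lambda_0$ be diagonal with entries $1/4-4(k-1)\delta\in[1/8,1/4]$, $k\le r$. Let $X_0\in\mathbb R^{n\times r}$ have top block $\sqrt n\Lambda_0^{1/2}$ and zeros below. Take $X=[X_1,X_2]$ with $X_1=X_0+F$. The matrix $F$ is specified below, and $X_2$ is independent of $F$ with i.i.d. $N(0,1/4)$ entries. In Step 6 only, the first $r$ rows of $X_2$ are set to zero.

Suppose $X_1^\top X_1/n$ has spectrum in $[1/10,1/2]$. Conditionally on $X_1$, apply Lemma 2 with $[X_1,0]$ as design and $[0,X_2]$ as error. With probability at least $0.99$, for all $x$,
$$
\big|x^\top\{\Sigma-\operatorname{diag}(X_1^\top X_1/n,\,d_0I)\}x\big|\lesssim\epsilon_s(\|x\|_2+\|x\|_1/\sqrt s)^2,
$$
where $d_0\in[1/8,1/4]$. Then the columns have length at most $\sqrt n$, and every set of size $s$ is an RE set.

Until Step 7, only the first $r$ columns of $B$ are nonzero, and we regard $G$ as an $r\times r$ matrix.

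*Step 2: Detecting a rotation.* Put $b_0=0$ and $b_j=(e_j+e_{j+1})/\sqrt2$ for $1\le j<r$. In Steps 3–5, prior $j$ will satisfy, with probability at least $0.99$,
$$
G=\Lambda_0+\alpha I\pm\kappa b_jb_j^\top+T,\qquad\|T\|_{\max}\le\kappa/100,\qquad0\le\alpha\le1/16,\qquad0<\kappa\le\psi.\tag{6}
$$
The matrix $X_1^\top X_1/n$ will also have this form. Since $r\kappa\le c$, this gives the spectral bound needed in Step 1.

Apply Lemma 4 to the eigenvectors of (6). It gives
$$
\|v_k\|_1\le2,\qquad\|v_k-e_k\|_2\lesssim\kappa/\delta,\qquad|\lambda_k-\alpha-(\Lambda_0)_{kk}|\le\delta .
$$
In particular, Condition 2 holds. Coordinate $k+1$ of $Gv_k=\lambda_kv_k$ reads
$$
\{\lambda_k-\alpha-(\Lambda_0)_{k+1,k+1}\}(v_k)_{k+1}=\pm\kappa\{\tfrac12\mathbf 1_{k=j}+O(\kappa/\delta)\}+(Tv_k)_{k+1}.
$$
The coefficient on the left lies in $[3\delta,5\delta]$, and the last term is at most $\kappa/50$ in absolute value. Thus $|(v_k)_{k+1}/(v_k)_k|$ is at least $0.09\kappa/\delta$ if $k=j$, and at most $0.02\kappa/\delta$ otherwise.

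In each construction, the first $r$ coordinates of $u_k$ will be proportional to $v_k$ or to $\Lambda_0^{-1/2}v_k$, with $|(u_k)_k|\asymp1$. Estimating all directions to within $c\kappa/\delta$ therefore identifies $j$.

*Step 3: The term $\psi_1$.* Take $F=0$, $\Sigma_E=\nu I$ and $\kappa=\psi_1/10$. Put $G_j=\Lambda_0+\kappa b_jb_j^\top$. Under prior $j$, let $B$ have top block $\Lambda_0^{-1/2}G_j^{1/2}$ and zeros elsewhere. Then $G=G_j$. Since $G_j\succeq I/8$, we have $\|G_j^{1/2}-G_0^{1/2}\|_F\le\sqrt2\kappa$. The divergence from prior $0$ is at most $n\kappa^2/\nu\le0.02\log r$. By (F2), the error is at least of order $\psi_1/\delta$.

*Step 4: The term $\psi_2$.* Suppose $\psi_2\ge M\psi_1$, where the constant $M$ is chosen last. Let $\kappa=c_2\psi_2$ and $\varsigma^2=c_3\kappa\sqrt{n/t}$. For small constants $c_2,c_3$ and small enough $c$, we have $\kappa\le\varsigma^2\le\tau^2/16$. Put $\sigma_i^2=\kappa$ for $i\le r$ and $\sigma_i^2=\varsigma^2$ for $i>r$.

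Let $B$ have top block $I_r$ and zeros elsewhere. Under prior $j$, the rows of $F$ are independent $N(0,\sigma_i^2I-\kappa b_jb_j^\top)$, and $\Sigma_E=\nu I+\kappa b_jb_j^\top$. This moves variance from signal to noise without changing the law of $Y$.

Let $T=G-\mathbb EG$. Gaussian tails for $X_0^\top F/n$ and Bernstein's inequality for $F^\top F/n$ give, with probability at least $0.99$,
$$
\|T\|_{\max}\le C(\sqrt\kappa+\varsigma^2)\sqrt{t/n}.\tag{7}
$$
From $M\psi_1\le\psi_2\le\nu$ we get $\psi_2\ge M^2t/n$. So (7) is at most $C\kappa\{1/(M\sqrt{c_2})+c_3\}$. This gives (6) if $c_3$ is small and $M$ is large in terms of $c_2$.

To bound the divergence, remove the independent $N(0,\nu I)$ part of the noise from $Y$, which can only increase it. Subtract $X_0$. Priors $j$ and $0$ now differ only in the $b_j$-coordinates $(y,w)$ of each row of $(Y,W)$. Under both, $y\sim N(0,\sigma_i^2)$. Given $y$, the law of $w$ is $N(y,\tau^2)$ under prior $0$, and under prior $j$ it is
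$$
N\big((1-\kappa/\sigma_i^2)y,\ \tau^2+\kappa(1-\kappa/\sigma_i^2)\big).
$$
Row $i$ therefore contributes at most $\kappa^2/(2\sigma_i^2\tau^2)+\kappa^2/(4\tau^4)\le\kappa^2/(\sigma_i^2\tau^2)$. Since $r\le\sqrt n$, the total is at most
$$
\frac{\kappa}{\tau^2}\Big(r+\frac{\sqrt{nt}}{c_3}\Big)\le c_2(1+1/c_3)\,t .
$$
For $c_2$ small in terms of $c_3$, (F2) gives a lower bound of order $\psi_2/\delta$.

*Step 5: The term $\psi_3$.* We adapt the sparse mixture argument of [7]. Suppose $\psi_3\ge M\max\{\psi_1,\psi_2\}$, and put $\kappa=c_4\psi_3$ and $\varsigma=\tau/4$. The first $r$ rows of $F$ vanish, and the others are i.i.d. $N(0,\varsigma^2I)$. Let $\beta\in\mathbb R^{p-r}$ equal $s_0^{-1/2}$ on a uniformly random set of size $s_0=s-r$, and zero elsewhere. The two priors are
$$
j=0:\ \ B=\binom{I_r}{0},\ \ \Sigma_E=\nu I+\kappa b_1b_1^\top;\qquad
j=1:\ \ B=\binom{I_r}{2\sqrt\kappa\,\beta b_1^\top},\ \ \Sigma_E=\nu I .
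$$
Since $2X_2\beta\sim N(0,I_n)$, the bound (7) holds again. Moreover $\psi_3\ge M^2t/n$ and $\tau^2\sqrt{t/n}=\psi_2\le\psi_3/M$. So (6) holds for $M$ large in terms of $c_4$.

Reveal $X_2$. Condition on the first $r$ columns of $W$ and on the components of $Y$ orthogonal to $b_1$. These have the same law under both priors. Let $\xi_i$ be the standardized residual of the $b_1$-coordinate of row $i$ of $Y$, and let $g_i$ be twice row $i$ of $X_2$.

The pairs $(g_i,\xi_i)$ are independent Gaussian vectors, independent of the conditioning variables, and both components are standard. Their cross-covariance is $0$ under prior $0$. Given $\beta$, under prior $1$, it is $\varrho_i\beta$, where
$$
\varrho_i^2=\frac{\kappa}{\nu+\kappa+\mathbf 1_{i>r}\tau^2/17}\le c_4,\qquad\sum_i\varrho_i^2\le18c_4s\ell .
$$
Let $\beta'$ be an independent copy of $\beta$, and let $J$ be the size of the overlap of their supports. Gaussian integration gives
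$$
1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb E\prod_i(1-\varrho_i^2\beta^\top\beta')^{-1}\le\mathbb Ee^{72c_4\ell J}\le\exp\{2p^{2\gamma-1}(p^{72c_4}-1)\}.
$$
The last step bounds the hypergeometric moment generating function by the binomial one. For small $c_4=c_4(\gamma)$, the right side is at most $1.1$ for all $p$. Every test then errs with probability at least $1/3$ under one prior, which gives a lower bound of order $\psi_3/\delta$.

If neither Step 4 nor Step 5 applies, then $\psi\lesssim\psi_1$. If only Step 4 applies, then $\psi\lesssim\psi_2$. If Step 5 applies, then $\psi\lesssim\psi_3$. We have thus obtained the term $\psi/\delta$ in all cases.

*Step 6: The regression term.* Take $F=0$, $\Sigma_E=\nu I$, and set the first $r$ rows of $X_2$ to zero. Let $Be_k=e_k$ for $2\le k\le r$, and $Be_1=(0,2\beta)$ for a unit vector $\beta\in\mathbb R^{p-r}$. Then $G$ is diagonal. With probability at least $0.99$, we have $G_{11}\in[1/2,2]$, so Condition 2 holds and $u_1$ is proportional to $(0,\beta)$.

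Let $\beta=\sqrt{1-d^2}\,e_1+d\beta'$. Here $\beta'$ ranges over a $1/2$-separated family of $s_0$-sparse unit vectors orthogonal to $e_1$. The sparse Varshamov–Gilbert bound provides such a family with log-cardinality $\gtrsim s\ell$.

For $i>r$, the conditional variance of $Y_{i1}$ given $W$ is $\nu+4\tau^2/(1+4\tau^2)\ge4\omega^2/5$, whatever $\beta$ is. Two conditional means differ by at most $4d^2$ in mean square. The divergences are therefore at most $4nd^2/\omega^2$. Take $d=c\,\omega\epsilon_s$ and apply (F2). This completes the lower bound of order $\rho$ for both losses.

*Step 7: The remaining term in $\rho'$.* Since $r\le s$, we have $\rho'\asymp\rho+n^{-1/2}$. If $q<2r$, then $\psi_1/\delta\ge n^{-1/2}$ and we are done.

Otherwise, take $F=0$ and $\Sigma_E=\nu I$. Let row $k$ of $B$ be $e_k^\top$ for $2\le k\le r$, let row $1$ be $(\sqrt{1-d^2}\,e_1+d\beta')^\top$, and let the other rows vanish. Here $\beta'$ ranges over a $1/2$-separated subset of the unit sphere in the last $q-r$ coordinates, with log-cardinality $\gtrsim q$. The matrices $B_1$ are $d/2$-separated, and the divergences are at most $nqd^2$. Apply (F2) with $d=c/\sqrt n$. $\square$

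### Proof of Proposition 3.1

Note that $r\le\bar s\le n/2$.

*Part 1: The case $q\phi>c_1$.* Here $\nu+\sqrt{\nu t/n}\lesssim\psi$, so $\nu$ is small. Put $\Gamma=EV\Lambda^{1/2}/\sqrt n$ and $R=\{EE^\top-\operatorname{tr}(\Sigma_E)I\}/n$. Then
$$
\{YY^\top-\operatorname{tr}(\Sigma_E)I\}/n=Z\Lambda Z^\top+Z\Gamma^\top+\Gamma Z^\top+R .
$$
With high probability,
$$
\|\Gamma\|\lesssim\sqrt\nu,\qquad\|Z^\top\Gamma\|_{\max}\lesssim\sqrt{\nu t/n},\qquad\|R\|\lesssim\nu+\sqrt{\nu/n}.
$$
The first two bounds follow from (F1). For the third, fix a unit $x$. Then $nx^\top Rx$ is a sum of $q$ independent centered variables of subexponential norm $O(\nu)$. Apply Bernstein's inequality on a $1/4$-net of size $9^n$.

Since $\operatorname{tr}(\Sigma_E)\le K$, Weyl's inequality gives $\widehat r=r$.

For $k\le r$, write $\widehat z=\widehat Z_k/\sqrt n=Za+z^\perp$ with $Z^\top z^\perp=0$. Put $h=h_k-\operatorname{tr}(\Sigma_E)/n$, so that $h\gtrsim1$. Projecting the eigenvalue equation gives
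$$
hz^\perp=(I-ZZ^\top)(\Gamma a+R\widehat z),\qquad
(hI-\Lambda)a=(\Gamma^\top Z+Z^\top\Gamma)a+\Gamma^\top z^\perp+Z^\top R\widehat z .
$$
Hence $\|z^\perp\|_2\lesssim\sqrt\nu$ and $|h-\lambda_j||a_j|\lesssim\psi(1+\|a\|_1)$ for every $j$. Lemma 4 yields $|h-\lambda_k|\lesssim\psi$ and, after a choice of sign, $\|a-e_k\|_2\lesssim\psi/\delta$. In particular, the top $r$ eigenvalues are simple. Set $y_k=\sqrt nZ(a-e_k)$ and $y_k'=\sqrt nz^\perp$.

It remains to bound $W^\top y_k'$. Let $O$ be an independent Haar orthogonal transformation of the complement of the column space of $Z$, acting as the identity on that column space. Then $OY$ has the same law as $Y$. When the $k$th eigenvalue is simple, replacing $Y$ by $OY$ replaces $z^\perp$ by $\pm Oz^\perp$. Concentration on a sphere in dimension $n-r\ge n/2$ therefore gives, with high probability and for all $k$,
$$
\|X^\top z^\perp\|_\infty\lesssim\sqrt\ell\,\|z^\perp\|_2\lesssim\sqrt{\nu\ell}.
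$$
Since $A$ is independent of $Y$, also $\|A^\top z^\perp\|_\infty\lesssim\tau\sqrt\ell$ with high probability. This proves the claim in the first case.

*Part 2: The case $q\phi\le c_1$.* We take $c_1\le1/2$. Then $\psi=\phi$, $q\le n$ and $1/n\lesssim\phi$.

*Step 1: $\widehat Q$ is uniformly close to a quadratic form.* Define
$$
H=(B^\top W^\top Y+Y^\top WB)/n-B^\top\widehat\Sigma B .
$$
For a unit vector $w$, put $\beta=Bw$ and $g=W^\top Yw/n-\widehat\Sigma\beta$. Condition 5 gives $\|\beta\|_2\le K$, so $\beta\in\mathcal B_m$ and $N_m(\beta)\lesssim1$. We have $g=(W^\top X/n-\widehat\Sigma)\beta+W^\top Ew/n$. On the event of Lemma 2, simultaneously for all $w$ and $x$,
$$
|x^\top g|\lesssim(\omega\epsilon_m+n^{-1/2})N_m(x).\tag{8}
$$
The coefficient in (8) is $O(\sqrt\phi)$. With $b$ as in (4) and $\Delta=b-\beta$, Lemmas 1 and 3(i) give $N_m(\Delta)\lesssim\sqrt\phi$. Consequently, for a suitable $C_2$,
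$$
|\widehat Q(w)-w^\top Hw|=|2\Delta^\top g-\Delta^\top\widehat\Sigma\Delta|\le C_2\phi\qquad\text{for all unit }w.\tag{9}
$$
The uniformity allows the algorithm to choose $w$ from the data.

*Step 2: $H$ is close to $G$.* On expanding $H$, the terms containing $X^\top A$ cancel, leaving
$$
L:=H-G=(B^\top W^\top E+E^\top WB)/n-B^\top(A^\top A/n-\widehat D)B .
$$
Lemma 2 gives $\|WB\|\lesssim\sqrt n$, and $P_0L=P_0E^\top WB/n$. Apply (F1) to $E$ conditionally on $W$, and Bernstein's inequality to the last term of $L$. With high probability,
$$
\|V^\top LV\|_{\max}\lesssim(\sqrt\nu+\tau^2)\sqrt{t/n}\lesssim\phi,\qquad\|P_0L\|\lesssim\sqrt{t/n}\lesssim\sqrt q\,\phi.\tag{10}
$$

*Step 3: The rotations terminate.* By (9), each estimated $2\times2$ matrix differs from the corresponding block of $H$ by at most $C_2\phi$ entrywise, hence by at most $2C_2\phi$ in operator norm. A rotation therefore changes $|w_i^\top Hw_j|$ from more than $3C_2\phi$ to at most $2C_2\phi$. It preserves the sum of squares of the other off-diagonal entries.

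The total off-diagonal sum of squares thus drops by at least $10C_2^2\phi^2$ at each rotation. By (10), $\|H\|_F^2\lesssim q$, so there are $O(q/\phi^2)$ rotations. At termination,
$$
|w_j^\top(Hw_i-h_iw_i)|\le5C_2\phi\qquad\text{for all }i,j .
$$

*Step 4: Conclusion.* For $c_1$ small, Lemma 5 applies with $\eta\asymp\phi$. It gives $\widehat r=r$ and
$$
|h_k-\lambda_k|\lesssim\phi,\qquad\|V^\top w_k-e_k\|_2\lesssim\phi/\delta,\qquad\|P_0w_k\|_2\lesssim\sqrt q\,\phi .
$$
Set $y_k=Y(w_k/\sqrt{h_k}-v_k/\sqrt{\lambda_k})$ and $y_k'=Ev_k/\sqrt{\lambda_k}$. Since $YP_0=EP_0$ and $q\le n$, (5) gives
$$
\|y_k\|_2\lesssim\sqrt n\,\phi/\delta+\sqrt{n\nu}\sqrt q\,\phi\lesssim\sqrt n\,\psi/\delta .
$$
The columns of $W$ have length $O(\sqrt n)$ by Lemma 2. Gaussian tails conditional on $W$ give $\|W^\top y_k'\|_\infty\lesssim\sqrt{n\nu\ell}$ with high probability. $\square$

### Proof of Corollary 3.1

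Take $t=2\ell$. Condition 2 gives $r\le K^2$. We repeat the proofs of Proposition 3.1 and Theorem 3.1 with $\psi$ replaced by $\phi=\epsilon_s$.

If $q\phi>c_1$, then $\nu+\sqrt{\nu t/n}\lesssim\phi$, so Part 1 of the proof of the proposition applies.

If $q\phi\le c_1$, then $q\le n$. For unit $w$ we have $\|Bw\|_1\le K\sqrt{rs}\le K\sqrt m$. Since $m\asymp s$, inequality (11) below holds for $m$, so $N_m(Bw)\lesssim1$ and (8) remains valid. The coefficient in (8) is now $O(\phi)$, so Lemma 3(ii) gives (9) without Condition 5. The bounds (10) hold because $\sqrt{t/n}\lesssim\phi$.

The remaining steps are unchanged and give errors of order $\epsilon_s$. $\square$

### Lemmas and their proofs

The first lemma uses randomization, in the spirit of the transfer principle of [14].

**Lemma 1.** *If the columns of $X$ have length at most $\sqrt n$ and some RE set $S$ has size $m$, then*
$$
N_m(x)\lesssim\|x\|_\Sigma+\|x\|_1/\sqrt m\qquad\text{for all }x.\tag{11}
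$$

*Proof.* Let $\varepsilon$ have independent random signs on $S$ and zeros elsewhere. Put $y=x+\|x\|_1\varepsilon/m$. Then $\|y_S\|_1\ge\|x\|_1-\|x_S\|_1=\|y_{S^c}\|_1$, so $\|y\|_2^2\le K\|y\|_\Sigma^2$. Taking expectations gives $\|x\|_2^2\le K(\|x\|_\Sigma^2+\|x\|_1^2/m)$. $\square$

**Lemma 2.** *Assume Conditions 1 and 3, column lengths at most $\sqrt n$, and $m\ell\le n$. With high probability, for all $x,y\in\mathbb R^p$ and unit $w\in\mathbb R^q$,*
$$
|x^\top(\widehat\Sigma-\Sigma)y|+|x^\top A^\top Xy|/n\lesssim\tau\epsilon_mN_m(x)N_m(y),
$$
$$
\|Wx\|_2\lesssim\sqrt nN_m(x),\qquad|x^\top W^\top Ew|/n\lesssim(\sqrt\nu\,\epsilon_m+n^{-1/2})N_m(x).
$$

*Proof.* Let $T=\{x:N_m(x)\le1\}$. The sets $T$ and $XT/\sqrt n$ lie in unit balls. Their widths are $O(\sqrt{m\ell})$, by the $\ell_1$ bound and the column lengths. So (F1) bounds $x^\top A^\top Xy/n$ as claimed.

For unit $x,y$, the variables $x^\top(a_ia_i^\top-D_i)y$ are independent and centered, with subexponential norm $O(\tau^2)$. Take $1/4$-nets of the unit spheres of all coordinate subspaces of dimension $\min\{m,p\}$, with at most $(9p)^m$ points in total. Bernstein's inequality gives $|x^\top(A^\top A/n-\widehat D)y|\lesssim\tau^2\epsilon_m$ for all $m$-sparse unit $x,y$.

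Splitting a vector of $T$ into blocks of $m$ coordinates, in decreasing order of magnitude, gives blocks whose lengths sum to at most $2$. The bound therefore extends to $T$, which proves the first claim. The same argument with $\mathbb ED_i$ in place of $D_i$ gives $\|Ax\|_2\lesssim\sqrt n$ on $T$, which proves the second.

It follows that $WT/\sqrt n$ has bounded radius and that the columns of $W$ have length $O(\sqrt n)$. So $WT/\sqrt n$ has width $O(\sqrt{m\ell})$. Applying (F1) to $E$ conditionally on $W$ proves the third claim. $\square$

The next lemma follows the stationary point analysis of [13].

**Lemma 3.** *Assume (11), $m\ell\le cn$ and the event of Lemma 2. Let $\beta\in\mathcal B_m$ satisfy $|x^\top(W^\top y/n-\widehat\Sigma\beta)|\le\theta_0N_m(x)$ for all $x$. Let $\theta\ge C_0(\theta_0+\tau\epsilon_m)$ for a large constant $C_0$, and put $\Delta=\mathrm{CL}(y,m,\theta)-\beta$.*

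*(i) If $\beta$ is supported in an RE set $S$ with $|S|\le m$, then $N_m(\Delta)\lesssim\theta$.*

*(ii) In any case, if $\theta\le1$, then $N_m(\Delta)\lesssim1$ and $|\Delta^\top\widehat\Sigma\Delta|\lesssim\theta$.*

*Proof.* Put $a=\|\Delta\|_\Sigma$ and $d=\|\Delta\|_1/\sqrt m\le2K$. Lemma 2 and (11) give
$$
|\Delta^\top\widehat\Sigma\Delta-a^2|\le a^2/2+C\tau\epsilon_md .
$$
Taking $b'=\beta$ in (3), we obtain for large $C_0$
$$
\frac{a^2}2+\frac\theta{\sqrt m}(\|\beta+\Delta\|_1-\|\beta\|_1)\le\theta^2+\frac\theta4(a+d).\tag{12}
$$
The second term on the left is at least $-\theta d$. So $a^2\lesssim\theta$ when $\theta\le1$, and (ii) follows.

In case (i), $\|\beta+\Delta\|_1-\|\beta\|_1\ge\|\Delta_{S^c}\|_1-\|\Delta_S\|_1$. If $\|\Delta_{S^c}\|_1>3\|\Delta_S\|_1$, this is at least $\|\Delta\|_1/2$, and (12) gives $a+d\lesssim\theta$. Otherwise $d\le4\|\Delta\|_2\le4\sqrt Ka$, and (12) gives $a^2\lesssim\theta^2+\theta a$. Again $a+d\lesssim\theta$, and (11) finishes the proof. $\square$

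The last two lemmas use the fact that distant eigenvalues have larger gaps, as in relative perturbation theory [8]. Let $\lambda_1>\dots>\lambda_r$ be $\delta$-separated, and let $j(h)$ be the smallest index minimizing $|h-\lambda_j|$. Then $j(h)$ is nonincreasing in $h$, and
$$
|h-\lambda_j|\ge\delta\,|j-j(h)|/2.\tag{13}
$$

**Lemma 4.** *Let $h_1\ge\dots\ge h_r$. Let $a^1,\dots,a^r$ be the columns of an $r\times r$ matrix of operator norm at most $1$, with $\|a^k\|_2^2\ge3/4$. Suppose $|h_k-\lambda_j||a^k_j|\le\eta(1+\|a^k\|_1)$ for all $j,k$, and $\eta\log(2r)\le c\delta$. Then*
$$
\|a^k\|_1\le2,\qquad|h_k-\lambda_k|\lesssim\eta,\qquad\min_\pm\|a^k\pm e_k\|_2\lesssim\eta/\delta+1-\|a^k\|_2^2 .
$$

*Proof.* By (13), $\|a^k\|_1\le1+C\eta\delta^{-1}\log(2r)(1+\|a^k\|_1)$, so $\|a^k\|_1\le2$. Using (13) again gives $\sum_{j\ne j(h_k)}(a_j^k)^2\lesssim\eta^2/\delta^2$. Hence $(a^k_{j(h_k)})^2>1/2$.

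Each row of the matrix has length at most $1$, so $k\mapsto j(h_k)$ is injective. It is also nondecreasing, so it is the identity. The remaining claims follow. $\square$

In the final lemma the basis is only approximately diagonalizing, and the numbers $h_i$ are not known in advance to be separated.

**Lemma 5.** *Assume Condition 2. Let $H=G+L$ be symmetric, with $\|V^\top LV\|_{\max}\le\eta$ and $\|P_0L\|\le\sqrt q\,\eta$, where $\eta>0$. Let $w_1,\dots,w_q$ be an orthonormal basis and let $h_1\ge\dots\ge h_q$. Suppose $f_i=Hw_i-h_iw_i$ satisfies $|w_j^\top f_i|\le\eta$ for all $i,j$.*

*If $q\eta\le c$ and $\eta\log(2r)\le c\delta$, then $h_i\ge1/(2K)$ exactly for $i\le r$. Moreover, for $k\le r$,*
$$
|h_k-\lambda_k|\lesssim\eta,\qquad\min_\pm\|V^\top w_k\pm e_k\|_2\lesssim\eta/\delta,\qquad\|P_0w_k\|_2\lesssim\sqrt q\,\eta .
$$

*Proof.* The matrix $O=(w_i^\top v_j)\in\mathbb R^{q\times r}$ has orthonormal columns. Call row $i$ *active* if $h_i\ge1/(2K)$. Let $M\ge1$ be the largest $\ell_1$ norm of a column or an active row of $O$, and put $\alpha=\eta M/\delta$. We first show that $M\lesssim1$, starting from
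$$
(\lambda_j-h_i)O_{ij}=v_j^\top f_i-v_j^\top Lw_i,\qquad|v_j^\top f_i|\le\eta M.\tag{14}
$$

*Inactive rows.* Here $\lambda_j-h_i\ge1/(2K)$. Since $\|Lv_j\|_2\le2\sqrt q\,\eta$, (14) gives
$$
\sum_{i\text{ inactive}}|O_{ij}|\le2K(q\eta M+\sqrt q\,\|Lv_j\|_2)\le6Kq\eta M.\tag{15}
$$

*Active rows.* From $h_iP_0w_i=P_0Lw_i-P_0f_i$ we get $\|P_0w_i\|_2\le4K\sqrt q\,\eta\le1/2$. Hence $|v_j^\top Lw_i|\le\eta M+4Kq\eta^2\le2\eta M$. With $j_i=j(h_i)$, (13) and (14) give
$$
|\lambda_j-h_i||O_{ij}|\le3\eta M,\qquad|O_{ij}|\le\frac{6\alpha}{|j-j_i|}\quad(j\ne j_i).\tag{16}
$$
So each active row has $\ell_1$ norm at most $1+C\alpha\log(2r)$.

*Columns.* Let $J=\lceil288\alpha^2\rceil$. An active row has squared length at least $3/4$. By (16), at most $72\alpha^2/J\le1/4$ of it lies outside the window $|j-j_i|\le J$.

Fix $j$ and an integer $x\ge J$. Every active row with $|j_i-j|\le x$ puts squared mass at least $1/2$ on the columns within distance $x+J$ of $j$. There are at most $5x$ such columns, each of unit length. Hence there are at most $10x$ such rows.

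By the Cauchy–Schwarz inequality, the active rows with $|j_i-j|\le J$ contribute at most $\sqrt{10J}\lesssim1+\alpha$ to the $\ell_1$ norm of column $j$. By (16), each dyadic range $2^dJ<|j_i-j|\le2^{d+1}J$ contributes at most $120\alpha$. There are $O(\log(2r))$ nonempty ranges. Together with (15), this yields
$$
M\le C+C\{\eta\log(2r)/\delta+q\eta\}M ,
$$
and so $M\lesssim1$.

*Matching.* For active $i$, (16) now gives $\sum_{j\ne j_i}O_{ij}^2\lesssim\eta^2/\delta^2$. Therefore
$$
1-O_{ij_i}^2\lesssim\eta^2/\delta^2+q\eta^2\lesssim\eta/\delta .
$$
In particular $O_{ij_i}^2>1/2$, so $i\mapsto j_i$ is injective on the active rows.

It is also onto $\{1,\dots,r\}$. Indeed, by (15), (16) and injectivity, a missed column would have squared length $O(q^2\eta^2+\eta^2/\delta^2)<1$. By monotonicity, the active rows are $1,\dots,r$ and $j_i=i$. The stated bounds follow from (16) and the last display. $\square$
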